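\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Optimal rate of convergence]{Optimal rate of convergence for periodic singular perturbation problems: smooth Isaacs Hamiltonians strongly quasiconvex in the fast momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

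\begin{document}

\begin{abstract}
We study singular perturbations of first-order Hamilton-Jacobi-Isaacs equations that are periodic in the fast variable, coercive in the fast momentum, and have a Lipschitz limit. If the Hamiltonian is $C^2$ in the momenta and strongly quasiconvex in the fast one, the error outside an initial layer is $O(\eps^{1/2})$. No convexity in the slow momentum is required. If the Hamiltonian is the sum of a convex one and of a term that is independent of the fast momentum and $C^{1,\theta}$ in the slow one, the error is $O(\eps^{(1+\theta)/(3+\theta)})$. All these exponents are optimal. As an application we find the optimal rate of periodic homogenization for coercive quasiconvex Hamiltonians. It is $\eps^{1/2}$ in the $C^2$ strongly quasiconvex class in dimension at least two, and $\eps^{1/3}$ in the locally Lipschitz class in dimension at least three.
\end{abstract}

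\maketitle
\tableofcontents

\section{Introduction}

Sharp error estimates for first-order Hamilton-Jacobi equations with two scales are now available when the Hamiltonian is convex. Much less is known for the equations of differential games. The games we have in mind have a slow state $x\in\R^{d_1}$ and a fast state $y$ in the torus $\T^{d_2}$,
\[
\dot x=f(x,y,\alpha,\beta),\qquad \dot y=\frac1\eps\, g(x,y,\alpha,\beta),
\]
and their value solves
\begin{equation}\label{Cauchy}
\begin{cases}
\partial_t u^\eps+H\big(x,y,\partial_x u^\eps,\frac1\eps\partial_y u^\eps\big)=0 & \text{in }(0,T)\times\R^{d_1}\times\T^{d_2},\\
u^\eps(0,x,y)=u_0(x,y).
\end{cases}
\end{equation}
When $H(x,y,p,q)$ is coercive in $q$, the fast variable disappears as $\eps\downarrow0$. The limit problem is
\begin{equation}\label{limit}
\begin{cases}
\partial_t \ov u+\ov H(x,\partial_x\ov u)=0 & \text{in }(0,T)\times\R^{d_1},\\
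\ov u(0,x)=\ov u_0(x):=\min_y u_0(x,y),
\end{cases}
\end{equation}
where $\ov H$ is the effective Hamiltonian; see \cite{LPV,Ev,Ga,AB}.

Cannarsa and Mendico \cite{CM} asked how fast $u^\eps$ converges to $\ov u$. They consider $C^2$ Hamiltonians with $\partial^2_{pp}H>0$ and $\partial^2_{qq}H>0$. These need not be jointly convex, and may or may not be periodic. They state that the rate is $\eps$, and apply this to Isaacs equations. We show that this rate fails under their assumptions (Remark \ref{rem:CM}), and we determine the correct one in the periodic case.

Our main result allows much more general Hamiltonians. Suppose that $H$ is $C^2$ in the momenta, coercive and strongly quasiconvex in $q$, and that $\ov u$ is Lipschitz. Then, outside an initial layer of length $O(\eps)$,
\[
|u^\eps(t,x,y)-\ov u(t,x)|\le C\sqrt\eps
\]
(Theorem \ref{thm:smooth}). No convexity in $p$ is assumed. The exponent is optimal already for an analytic Hamiltonian with $d_1=d_2=1$.

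The smoothness in $p$ is essential. If $H=H_1(x,y,p,q)+H_2(x,y,p)$, with $H_1$ convex and $H_2$ of class $C^{1,\theta}$ in $p$, then the optimal rate is
\[
\eps^{\frac{1+\theta}{3+\theta}},\qquad 0\le\theta\le1
\]
(Theorems \ref{thm:holder} and \ref{thm:sharp2}). Thus every exponent between $1/3$ and $1/2$ occurs.

Without convexity, the standard estimate is the rate $\eps^{1/3}$ of Capuzzo-Dolcetta and Ishii \cite{CDI} for periodic homogenization. They double the variables with a quadratic penalization and add a discounted corrector. The exponent $1/3$ comes from the poor dependence of correctors on $p$. We replace the quadratic term and the corrector by a single function $\Phi$, built from a convex control problem. We run this problem for a time $s$, run its effective problem for a time $h-s$, and optimize over $s$. The outcome depends on $s$ only up to $O(\eps)$, so the optimality condition in $s$ gives $H=\ov H+O(\eps/h)$ at every subgradient of $\Phi$. Using $\Phi$ as a penalization costs $O(h)$, and we take $h=\sqrt\eps$. The relation $H\approx\ov H$ survives when $H$ is composed with a nonlinear function, or when a function of $(x,p)$ is added to it. This is how a convex construction reaches nonconvex equations.

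For convex Hamiltonians, Tran and Yu \cite{TY} proved the optimal rate $\eps$ in periodic homogenization, using an argument of Burago \cite{Bu}. Han and Jang \cite{HJ} obtained the optimal rate $\eps^{1/2}$ when the convex Hamiltonian also depends on the slow variable. For nonconvex Lipschitz Hamiltonians, Cooperman \cite{Co} gave examples with error of order $\eps^{1/2}$. Recent work, which we know through the account in \cite[Section 1]{LWZ}, shows that for general Lipschitz Hamiltonians the optimal homogenization exponent is $1/2$ in dimension one and $1/3$ in higher dimension, up to a logarithm in the plane. Some structure is therefore needed to go beyond $1/3$. To our knowledge, no better exponent was known for the classes studied here in more than one dimension. Error estimates for quasiconvex equations in random media are given in \cite{ACS}. Unbounded fast variables are studied in \cite{NS} and, with rates for second-order equations, in \cite{GM}.

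Several ingredients of our proof come from earlier work. The convex estimate in the Appendix adapts the curve-cutting argument of \cite{Bu,TY}. We use the two-time solutions of Lions and Rochet \cite{LR} and the bilateral property of Barron and Jensen \cite{BJ}. Penalizations adapted to the Hamiltonian, and the special role of differences of convex functions, appear in the pathwise theory of Lions and Souganidis \cite{LS}. Our examples rest on forced switching between two wells, as in \cite{Co}.

We give three applications. The first concerns games in which each player has a fast variable, so that $H$ is not coercive. The second concerns control of acceleration against a disturbance, where the fast variable ranges over the whole space. The third determines the optimal rate of periodic homogenization for quasiconvex Hamiltonians. We do not treat mean field games, nor general nonperiodic dependence on $y$.

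\subsection*{Organization of the paper}
Section \ref{known} fixes the assumptions and recalls standard facts. Section \ref{rate} proves the upper bounds, and Section \ref{optimal} shows that they are optimal. Section \ref{applications} contains the applications. The Appendix proves the estimate for convex Hamiltonians used in Section \ref{rate}.

\section{Singular perturbation problems}

\subsection{Setting and known results}\label{known}

We write $\T^{d_2}=\R^{d_2}/2\pi\mathbb Z^{d_2}$ and denote its diameter by $D$. The closed ball of radius $r$ centered at the origin is $B_r$. Solutions are continuous viscosity solutions, and $0<\eps\le1$.

\begin{assumption}\label{ass}
We assume the following.
\begin{itemize}
\item[(H1)] For every $r$, $H$ is bounded and Lipschitz on $\R^{d_1}\times\T^{d_2}\times B_r\times B_r$.
\item[(H2)] $H\to+\infty$ as $|q|\to\infty$, uniformly in $(x,y)$ and in bounded $p$.
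\item[(H3)] $u_0$ is bounded and Lipschitz. If it depends on $y$, there are $c_0,C_0>0$ such that $H\ge c_0|q|-C_0$ for $|p|\le\Lip(u_0)$.
\item[(H4)] Problem \eqref{limit} has a Lipschitz solution $\ov u$.
\end{itemize}
\end{assumption}

Condition (H4) holds if $H$ is independent of $x$, or if $H(x,y,p,0)\to+\infty$ uniformly as $|p|\to\infty$. It also holds if $\ov H$ is Lipschitz in $p$ and $|\partial_x\ov H|\le C(1+|p|)$, as for games with bounded controls.

Set $t_\eps=0$ if $u_0$ is independent of $y$, and $t_\eps=D\eps/c_0$ otherwise. For a bounded solution $u^\eps$ of \eqref{Cauchy}, the quantity we estimate is
\[
E_\eps=\sup\big\{|u^\eps(t,x,y)-\ov u(t,x)| : t_\eps\le t\le T,\ x\in\R^{d_1},\ y\in\T^{d_2}\big\}.
\]
We use the following standard facts; see \cite{AB,BCD,Tr}.

\smallskip\noindent\textbf{(F1) Comparison.} Assume (H1). Let $u$ be a subsolution and $v$ a supersolution, one of them Lipschitz, with $u-v$ bounded above. If $u\le v$ initially, then $u\le v$.

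\smallskip\noindent\textbf{(F2) Cell problem.} Assume (H1) and (H2). Then $\ov H(x,p)$ is the unique constant for which $H(x,y,p,\partial_y\chi)=\ov H(x,p)$ has a solution $\chi$ on $\T^{d_2}$, called a corrector. One has
\[
\min_yH(x,y,p,0)\le\ov H(x,p)\le\max_yH(x,y,p,0),
\]
with equality on the right if $H$ is minimal at $q=0$. The map $H\mapsto\ov H$ is monotone and commutes with adding constants, and $\ov H$ inherits the bounds in (H1). If $H$ is convex in $q$, then
\begin{equation}\label{infmax}
\ov H(x,p)=\inf_{\chi\in C^1(\T^{d_2})}\ \max_yH(x,y,p,\partial_y\chi(y)).
\end{equation}

\smallskip\noindent\textbf{(F3) Hamiltonians independent of $x$.} Assume (H1) and (H2), with $H$ independent of $x$. Let $u_0=u_0(x)$ be Lipschitz, possibly unbounded. Then \eqref{Cauchy} has a unique Lipschitz solution. The functions $\partial_tu^\eps$, $\partial_xu^\eps$, $\eps^{-1}\partial_yu^\eps$, and the speed of propagation in $x$, are bounded in terms of $H$ and $\Lip(u_0)$ only. Moreover, $u^\eps\to\ov u$ locally uniformly. If $u_0=R|x|$, Hopf's formula \cite{BE} gives
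\begin{equation}\label{hopf}
\ov u(t,x)=\max_{|p|\le R}\{p\cdot x-t\ov H(p)\}.
\end{equation}

\smallskip\noindent\textbf{(F4) Subgradients.} A subgradient of $f$ at $z$ is the gradient of a $C^1$ function touching $f$ from below at $z$. A limiting subgradient is a limit of subgradients at points tending to $z$. The \emph{sum rule} \cite[Corollary 10.9]{RW} states that if a finite sum of locally Lipschitz functions has a local minimum at $z$, then the summands have limiting subgradients at $z$ that add up to zero.

A Lipschitz solution of an equation that is convex in the gradient satisfies it \emph{with equality} at every limiting subgradient \cite{BJ}. Indeed, one inequality is the supersolution property. The other holds because the equation is satisfied almost everywhere and subgradients are convex combinations of limits of gradients.

\subsection{Rate of convergence}\label{rate}

Put $R=1+\Lip_x(\ov u)$. By (H1) and (H2) we can fix $Q$ such that
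\begin{equation}\label{Q}
H(x,y,p,q)\ge H(x,y',p,0)+1\qquad\text{for all }x,y,y',\quad |p|\le R,\quad |q|\ge Q.
\end{equation}
Set $\K=B_R\times B_Q$. By \eqref{Q} and (F2), correctors are $Q$-Lipschitz when $|p|\le R$.

\subsubsection{Penalizations}

We first isolate the object that produces an error estimate.

\begin{definition}
We say that $H$ has \emph{penalizations of size $\eta$} (at scale $\eps$) if there are Lipschitz functions $\Phi^\pm(x,\xi,y)$ on $\R^{d_1}\times\R^{d_1}\times\T^{d_2}$ with the following properties.
\begin{itemize}
\item[(P1)] $\big|\Phi^\pm(x,\xi,y)-R|\xi|\big|\le\eta$.
\item[(P2)] $|\Phi^\pm(x,\xi,y)-\Phi^\pm(x',\xi,y)|\le\eta|x-x'|$.
\item[(P3)] If $\pm(p,\eps q)$ is a subgradient of $\Phi^\pm(x,\cdot,\cdot)$ at $(\xi,y)$, then
\[
(p,q)\in\K\qquad\text{and}\qquad|H(x,y,p,q)-\ov H(x,p)|\le\eta .
\]
\end{itemize}
\end{definition}

By continuity, (P3) extends to limiting subgradients.

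\begin{lemma}\label{lem:pen}
Let Assumption \ref{ass} hold, and let $H$ have penalizations of size $\eta\le1$. Then the following holds with $C$ independent of $\eps$ and $\eta$.
\begin{itemize}
\item[($i$)] The equation in \eqref{Cauchy} has a Lipschitz supersolution $V^+$ and a Lipschitz subsolution $V^-$ with $0\le\pm(V^\pm-\ov u)\le C\eta$.
\item[($ii$)] $E_\eps\le C(\eta+\eps)$.
\end{itemize}
Part $(i)$ uses only \textup{(H4)} and the Lipschitz continuity of $H$ and $\ov H$ for $(p,q)\in\K$.
\end{lemma}

\begin{proof}
($i$) Define the Lipschitz functions
\begin{align*}
v^+(t,x,y)&=\min_\xi\{\ov u(t,x-\xi)+\Phi^+(x,\xi,y)\},\\
v^-(t,x,y)&=\max_\xi\{\ov u(t,x-\xi)-\Phi^-(x,\xi,y)\}.
\end{align*}
Since $\ov u$ is $(R-1)$-Lipschitz in $x$, (P1) shows that $|v^\pm-\ov u|\le\eta$ and that every optimal $\xi$ satisfies $|\xi|\le2\eta$.

Let $\varphi\in C^1$ touch $v^+$ from below at $(t_0,x_0,y_0)$, with $0<t_0<T$. Write $(\tau,p_0,\eps q)$ for its gradient there, and let $\xi_0$ be optimal. By (P2), the function
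\begin{equation}\label{double}
\ov u(t,x-\xi)+\Phi^+(x_0,\xi,y)+\eta|x-x_0|-\varphi(t,x,y)
\end{equation}
has a local minimum at $(t_0,x_0,\xi_0,y_0)$.

First freeze $(\xi,y)$ in \eqref{double}. The sum rule gives a limiting subgradient $(\tau,p_1)$ of $\ov u$ at $(t_0,x_0-\xi_0)$ with $|p_1-p_0|\le\eta$. Hence $|p_0|\le R$ and
\[
\tau+\ov H(x_0-\xi_0,p_1)\ge0 .
\]
Next freeze $t$ and $x-\xi$. The sum rule gives a limiting subgradient $(p_2,\eps q)$ of $\Phi^+(x_0,\cdot,\cdot)$ at $(\xi_0,y_0)$ with $|p_2-p_0|\le\eta$. By (P3), $(p_2,q)\in\K$ and
\[
H(x_0,y_0,p_2,q)\ge\ov H(x_0,p_2)-\eta .
\]
Adding these inequalities and using the Lipschitz bounds, we get
\[
\tau+H(x_0,y_0,p_0,q)\ge-C\eta .
\]
If $\varphi$ touches $v^-$ from above, the same two steps give a limiting supergradient $(\tau,p_1)$ of $\ov u$ and a limiting subgradient $-(p_2,\eps q)$ of $\Phi^-(x_0,\cdot,\cdot)$. They yield $\tau+H(x_0,y_0,p_0,q)\le C\eta$. So we may take $V^\pm=v^\pm\pm(\eta+C\eta t)$.

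($ii$) Since $u_0\ge\ov u_0$, comparison gives $u^\eps\ge V^-$. We claim that
\begin{equation}\label{layer}
u^\eps(t_\eps,x,y)\le\ov u_0(x)+C\eps .
\end{equation}
This is clear if $u_0$ is independent of $y$. Otherwise, fix $x_0$ and choose $y_0$ with $u_0(x_0,y_0)=\ov u_0(x_0)$. By (H3),
\[
\ov u_0(x_0)+\Lip(u_0)\Big(|x-x_0|+\big(\dist(y,y_0)-c_0t/\eps\big)_+\Big)+C_0t
\]
is a Lipschitz supersolution lying above $u_0$ at $t=0$. Evaluating it at $x=x_0$ and $t=t_\eps$ gives \eqref{layer}. Therefore $u^\eps(t,\cdot)\le V^+(t-t_\eps,\cdot)+C\eps$ for $t\ge t_\eps$. The conclusion follows because $\ov u$ is Lipschitz in time.
\end{proof}

\subsubsection{Convexifiable case}

We now construct penalizations for Hamiltonians that become convex after a transformation. The dependence on the constant $K$ below will be needed in Theorem \ref{thm:holder}.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold. Suppose that there are $\Theta\in C^1(\R)$ with $\Theta'>0$, and a bounded Lipschitz function $k$ on $\R^{d_1}\times B_R$, such that
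\begin{equation}\label{convexify}
G(x,y,p,q):=\Theta\big(H(x,y,p,q)\big)+k(x,p)\quad\text{is convex in }(p,q)\in\K .
\end{equation}
Put $K=1+\sup|k|+\Lip_x(k)$. Then the following holds.
\begin{itemize}
\item[($i$)] If $K\eps\le1/C$, then $H$ has penalizations of size $C\sqrt{K\eps}$.
\item[($ii$)] $E_\eps\le C'\sqrt{K\eps}$, with $C'$ independent of $\eps$ and $k$.
\end{itemize}
Part $(i)$ holds under \textup{(H1)}, \textup{(H2)} and \eqref{convexify} alone, for any $R$ and $Q$ satisfying \eqref{Q}. The constant $C$ depends only on $d_1,d_2,R,Q,\Theta$ and the bounds in \textup{(H1)} for $(p,q)\in\K$.
\end{theorem}

\begin{proof}
Part ($ii$) follows from ($i$) and Lemma \ref{lem:pen} when $K\eps$ is small. Otherwise it follows from the uniform bounds on $u^\eps$ and $\ov u$. We prove ($i$). The point $x$ is a parameter, which we omit until Step 4.

\smallskip\noindent\emph{Step 1: a convex control problem.}
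Let $\Lambda\ge1$ bound $|\Theta(H)|$ and its Lipschitz constant for $(p,q)\in\K$. Let $\Lambda'$ be a Lipschitz constant of $G$ in $p$. Define
\begin{align*}
L(y,a,b)&=\max_{(p,q)\in\K}\{a\cdot p+b\cdot q-G(y,p,q)\},\\
\widehat G(y,p,q)&=\max_{|a|\le\Lambda',\ |b|\le\Lambda}\{a\cdot p+b\cdot q-L(y,a,b)\}.
\end{align*}
The function $\widehat G$ is Lipschitz, convex in $(p,q)$ and coercive in $q$. By convex duality it equals $G$ on $\K$. The function $L$ differs from $\max_{|p|\le R}\{a\cdot p-k(p)\}$ by at most $\Lambda(Q+1)$. Hence
\begin{equation}\label{oscL}
|L(y,a,b)-L(y',a,b')|\le C_L:=2\Lambda(Q+1)\qquad\text{for }|b|,|b'|\le\Lambda .
\end{equation}
This bound does not involve $k$.

For $|p|\le R$, a corrector of $H$ is $Q$-Lipschitz, so it is also a corrector of $\widehat G$. Thus the effective Hamiltonian $\ov G$ of $\widehat G$ satisfies
\[
\ov G(p)=\Theta(\ov H(p))+k(p)\qquad\text{for }|p|\le R.
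\]
It is convex by \eqref{infmax}. By \eqref{Q} there is $c_1>0$, independent of $k$, such that
\begin{equation}\label{gap}
\widehat G(y,p,q)\ge\ov G(p)+c_1\qquad\text{for }|p|\le R,\ |q|\ge Q .
\end{equation}
For $|q|=Q$ this is immediate. For $|q|>Q$ it follows by convexity along rays, since $\widehat G(y,p,q)\ge\widehat G(y,p,0)$ when $|q|=Q$.

Let $w^\eps(t,\xi,y)$ solve \eqref{Cauchy} with Hamiltonian $\widehat G$ and datum $R|\xi|$, and let
\[
\ov w(t,\xi)=\max_{|p|\le R}\{p\cdot\xi-t\ov G(p)\}.
\]
By \eqref{oscL}, \eqref{gap} and Lemma \ref{lem:convex},
\begin{equation}\label{convexrate}
|w^\eps-\ov w|\le C_*\eps,
\end{equation}
where $C_*$ is independent of $k$ and $x$.

\smallskip\noindent\emph{Step 2: definition of $\Phi^+$.}
Let $h=\sqrt{\eps/K}$ and $\mu=18C_*\eps/h^2$. Set
\begin{equation}\label{Phi}
\Phi^+(\xi,y)=\min_{0\le s\le h,\ \zeta\in\R^{d_1}}\Big\{w^\eps(s,\xi-\zeta,y)+\ov w(h-s,\zeta)+\mu\big(s-\tfrac h2\big)^2\Big\}.
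\end{equation}
The minimum is attained because the expression is coercive in $\zeta$. The function $\ov w$ is subadditive and positively homogeneous in $(t,\xi)$. By \eqref{convexrate}, the expression in braces is therefore at least
\[
\ov w(h,\xi)-C_*\eps+\mu(s-h/2)^2 .
\]
At $(s,\zeta)=(h/2,\xi/2)$ it is at most $\ov w(h,\xi)+C_*\eps$. Consequently
\begin{equation}\label{close}
|\Phi^+(\xi,y)-\ov w(h,\xi)|\le C_*\eps ,
\end{equation}
and every minimizer satisfies $|s-h/2|\le h/3$. In particular $0<s<h$.

\smallskip\noindent\emph{Step 3: property \textup{(P3)}.}
Let $\varphi\in C^1$ touch $\Phi^+$ from below at $(\xi_0,y_0)$, with gradient $(p,\eps q)$. Let $(s_0,\zeta_0)$ be a minimizer in \eqref{Phi}. Then
\[
(s,\xi,\zeta,y)\mapsto w^\eps(s,\xi,y)+\ov w(h-s,\zeta)+\mu(s-h/2)^2-\varphi(\xi+\zeta,y)
\]
has a local minimum at $(s_0,\xi_0-\zeta_0,\zeta_0,y_0)$. The sum rule gives limiting subgradients $(\tau_1,p,\eps q)$ of $w^\eps$ and $(\tau_2,p)$ of $\ov w$ such that
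\[
\tau_1-\tau_2+2\mu(s_0-h/2)=0 .
\]
In particular $|p|\le R$. Both $w^\eps$ and $\ov w$ are Lipschitz solutions of convex equations. By (F4), $\tau_1=-\widehat G(y_0,p,q)$ and $\tau_2=-\ov G(p)$. Hence
\[
|\widehat G(y_0,p,q)-\ov G(p)|\le\frac{2\mu h}3=12C_*\sqrt{K\eps}.
\]
If the right-hand side is smaller than $c_1$, then \eqref{gap} gives $|q|<Q$. The left-hand side then equals $|\Theta(H(y_0,p,q))-\Theta(\ov H(p))|$. Since $\Theta'>0$, (P3) holds with $\eta=C\sqrt{K\eps}$.

\smallskip\noindent\emph{Step 4: properties \textup{(P1)} and \textup{(P2)}.}
On $B_R$ we have $|\ov G|\le CK$, so $\big|\ov w(h,\xi)-R|\xi|\big|\le CKh$. Together with \eqref{close} and $Kh=\sqrt{K\eps}$, this gives (P1).

Replacing $x$ by $x'$ changes $G$, and hence $L$, $\widehat G$ and $\ov G$, by at most $CK|x-x'|$. By comparison, it changes $w^\eps(s,\cdot)$ and $\ov w(s,\cdot)$ by at most $CKs|x-x'|$. So it changes $\Phi^+$ by at most $CKh|x-x'|$, which is (P2). The Lipschitz continuity of $\Phi^+$ in $(\xi,y)$ is inherited from $w^\eps$.

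\smallskip\noindent\emph{Step 5: definition of $\Phi^-$.}
The Hamiltonian $\widehat G(y,-p,-q)$ has Lagrangian $L(y,-a,-b)$. By \eqref{infmax}, its effective Hamiltonian is $\ov G(-p)$. It therefore satisfies \eqref{oscL}, \eqref{gap} and \eqref{convexrate}. Steps 2--4, applied to it, produce $\Phi^-$.
\end{proof}

\subsubsection{Smooth quasiconvex case}

We consider the following condition.
\begin{itemize}
\item[(H5)] $H$ is $C^2$ in $(p,q)$. For every $r$, its second derivatives in $(p,q)$ are bounded on $\R^{d_1}\times\T^{d_2}\times B_r\times B_r$, and there are $\lambda,\nu>0$ such that on this set
\[
\partial^2_{qq}H+\lambda\,\partial_qH\otimes\partial_qH\ge\nu I .
\]
\end{itemize}
The last inequality is what we mean by \emph{strong quasiconvexity} in $q$. If $H\in C^2$ is independent of $x$, or periodic in $x$, it is equivalent by compactness to the positivity of $\partial^2_{qq}H$ on the orthogonal complement of $\partial_qH$.

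\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass} and \textup{(H5)}, there is a constant $C$ such that $E_\eps\le C\sqrt\eps$ for all $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
Take $\lambda$ from (H5) with $r=\max\{R,Q\}$, and set $F=e^{\lambda H}$. On $\K$ we have $\partial^2_{qq}F\ge\nu'I$ for some $\nu'>0$, and the Hessian of $F$ in $(p,q)$ is bounded by some $M$. The value of this Hessian on a vector $(a,b)$ is at least
\[
\nu'|b|^2-2M|a||b|-M|a|^2\ge-(M+M^2/\nu')|a|^2 .
\]
Thus \eqref{convexify} holds with $\Theta(s)=e^{\lambda s}$ and $k=(M+M^2/\nu')|p|^2$. Now apply Theorem \ref{thm:general}.
\end{proof}

\subsubsection{H\"older case}

For $0<\theta\le1$, we say that a function is $C^{1,\theta}$ in $p$ if its gradient in $p$ is $\theta$-H\"older continuous in $p$ on bounded sets, uniformly in $(x,y)$. For $\theta=0$ we require nothing beyond (H1).

\begin{theorem}\label{thm:holder}
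Let Assumption \ref{ass} hold and let $0\le\theta\le1$. Suppose that
\[
H=H_1(x,y,p,q)+H_2(x,y,p),
\]
where both terms satisfy \textup{(H1)}, $H_1$ is convex in $(p,q)$, and $H_2$ is $C^{1,\theta}$ in $p$. Then
\[
E_\eps\le C\eps^{\frac{1+\theta}{3+\theta}}\qquad\text{for all }\eps\in(0,1],
\]
and for small $\eps$ the Hamiltonian has penalizations of this size.
\end{theorem}

\begin{proof}
Mollify $H_2$ in $p$ with an even kernel at scale $r\le1$. Call the result $H_2^r$, and set $H^r=H_1+H_2^r$. For $|p|\le R$,
\[
|H^r-H|+|\ov{H^r}-\ov H|\le Cr^{1+\theta},\qquad|\partial^2_{pp}H_2^r|\le Cr^{\theta-1}.
\]
The bounds in (H1) hold for $H^r$ uniformly in $r$. So does \eqref{Q}, after increasing $Q$. We apply Theorem \ref{thm:general}($i$) to $H^r$, with $\Theta(s)=s$ and $k=Cr^{\theta-1}|p|^2$. If $r^{\theta-1}\eps$ is small, the resulting functions are penalizations for $H$ of size
\[
C\big(r^{1+\theta}+\sqrt{r^{\theta-1}\eps}\,\big).
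\]
Choose $r=\eps^{1/(3+\theta)}$ and apply Lemma \ref{lem:pen}. When $\eps$ is not small, the estimate follows from the uniform bounds on $u^\eps$ and $\ov u$.
\end{proof}

\subsection{Optimality}\label{optimal}

In the examples, $T=1$ and $H$ is independent of $x$. We compute with the datum $|x|$ or $2|x|$, and measure the error on a fixed ball. By the finite speed of propagation in (F3), truncating the datum at a large height $M$, independent of $\eps$, does not change the solutions on that ball.

\begin{theorem}\label{thm:sharp1}
Let $d_1=d_2=1$, let $u_0=\min\{|x|,M\}$ with $M$ large, and let
\begin{equation}\label{example}
H(y,p,q)=\tfrac12q^2+p^2+(2q+1)p\cos y-3\sin^2y .
\end{equation}
Then Assumption \ref{ass} and \textup{(H5)} hold, and
\[
u^\eps(t,0,0)-\ov u(t,0)\ge\tfrac t2\sqrt\eps-2\eps\qquad\text{for }0\le t\le1.
\]
\end{theorem}

\begin{proof}
The assumptions are clear. We take $u_0=|x|$. Write $u^\eps(t,x,y)=U(t,z,y)$ with $z=x-2\eps\sin y$. Then $U$ solves the equation in \eqref{Cauchy} with Hamiltonian
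\[
H_0(y,p,q)=H(y,p,q-2p\cos y)=\tfrac12q^2+p\cos y-p^2-(3-2p^2)\sin^2y .
\]
The correctors of $H$ and $H_0$ differ by $2p\sin y$. So (F2) gives
\[
\ov H(p)=\max_yH_0(y,p,0)=|p|-p^2\qquad\text{for }|p|\le1 .
\]
This function is nonnegative on $[-1,1]$ and vanishes at $\pm1$. Hence $\ov u(t,x)=|x|$.

The functions $\pm z$ are subsolutions for $H_0$, and $U(0,z,y)\ge|z|-2\eps$. Therefore $U\ge|z|-2\eps$. Let $\sigma=\sqrt\eps/2$, and consider
\begin{equation}\label{V}
V=\sigma t-\sigma z\cos y\qquad\text{in the strip }|z|\le2\sqrt\eps .
\end{equation}
Here $p=\partial_zV=-\sigma\cos y$, and $q=\eps^{-1}\partial_yV$ satisfies $|q|\le|\sin y|$. Since $\sigma\le1/2$,
\begin{equation}\label{Vineq}
\tfrac12q^2+p\cos y-\sin^2y\le-\tfrac12\sin^2y-\sigma\cos^2y\le-\sigma .
\end{equation}
So $V$ is a classical subsolution in the strip. We have $V\le|z|$ at $t=0$, and also on $|z|=2\sqrt\eps$ for $t\le1$. Hence $U\ge V-2\eps$ in the strip. Evaluating at $z=y=0$ completes the proof.
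\end{proof}

\begin{remark}\label{rem:CM}
The Hamiltonian \eqref{example} has $\partial^2_{pp}H=2$ and $\partial^2_{qq}H=1$. Add to it $(p^2+q^2-M')_+^3$ and then a large constant. By (F3), if $M'$ is large this does not change $u^\eps-\ov u$. The new Hamiltonian satisfies \cite[Assumption 2.1]{CM} with $\gamma=6$. Thus the rate $\eps$ stated in \cite[Theorem 2.2($ii$) and Corollary 2.2]{CM} does not hold under those assumptions. The proof there estimates the difference of two rescaled solutions as though they were the same function. Theorems \ref{thm:smooth} and \ref{thm:sharp1} show that for the periodic Hamiltonians of that class, with bounds uniform in $x$, the optimal rate is $\sqrt\eps$.
\end{remark}

For the H\"older scale, we let the better of the two wells $y=0$ and $y=\pi$ alternate rapidly as $p$ varies. The next lemma shows that this forces a large error.

\begin{lemma}\label{lem:lower}
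Let $d_2=1$ and $u_0=2|x|$. Let $H(y,p,q)$ satisfy \textup{(H1)} and \textup{(H2)}, with $\ov H$ convex. Let $N$ be even, and let $p_{-N},\dots,p_N\in B_{3/2}$ be equally spaced on a segment on which $\ov H$ is affine. Suppose that, for some $\delta>0$ and every $i$,
\begin{equation}\label{alternate}
H(y,p_i,q)\le\ov H(p_i)-\delta\qquad\text{whenever }|q|\le|\sin y|\text{ and }(-1)^i\cos y\le\tfrac12 .
\end{equation}
Then, with $\rho$ depending only on $H$,
\[
E:=\sup_{[0,1]\times B_\rho\times\T}|u^\eps-\ov u|\ge\min\Big\{\frac\delta2,\ \frac{\eps N^2}4\Big\}.
\]
\end{lemma}

\begin{proof}
Assume that $E<\delta/2$. For $t\le1$, both $u^\eps$ and $\ov u$ differ from $2|x|$ by at most a constant depending on $H$. So we can choose $\rho$ such that the minima in $x$ of $u^\eps-p_i\cdot x$ and of $\ov u-p_i\cdot x$ are attained in $B_\rho$. By \eqref{hopf} and convexity, the second minimum is $-t\ov H(p_i)$.

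For $s\in\{0,1\}$ put
\[
m_s(i)=\min_{0\le t\le1,\ x,\ y}\Big\{u^\eps(t,x,y)-p_i\cdot x+t\ov H(p_i)-\tfrac\delta2t+s\eps\cos y\Big\}.
\]
As a minimum of affine functions of $i$, $m_s$ is concave. By the previous paragraph,
\begin{equation}\label{mbound}
\big|m_s(i)+\tfrac\delta2+s\eps\big|\le E .
\end{equation}
In particular $m_s(i)<-s\eps$, so every minimizer has $t>0$. At a minimizer, the supersolution inequality, which remains valid at $t=1$, gives
\[
H(y,p_i,s\sin y)\ge\ov H(p_i)-\delta/2 .
\]
By \eqref{alternate}, every minimizer has $(-1)^i\cos y>1/2$.

For even $i$, evaluating at a minimizer of $m_1(i)$ gives $m_1(i)\ge m_0(i)+\eps/2$. For odd $i$, evaluating at a minimizer of $m_0(i)$ gives $m_1(i)\le m_0(i)-\eps/2$. Write $\Delta m(i)=m(i+1)+m(i-1)-2m(i)$. Then $\Delta m_1(i)\le\Delta m_0(i)-2\eps\le-2\eps$ for even $i$, while $\Delta m_1(i)\le0$ for odd $i$. Using \eqref{mbound}, we conclude that
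\[
4E\ge2m_1(0)-m_1(N)-m_1(-N)=-\sum_{|i|<N}(N-|i|)\Delta m_1(i)\ge\eps N^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp2}
Let $0\le\theta\le1$, $d_1=2$ and $d_2=1$. There are a Hamiltonian $H=\frac12q^2+H_2(y,p)$ and a datum $u_0(x)$, satisfying the hypotheses of Theorem \ref{thm:holder}, and $c>0$, such that
\[
E_\eps\ge c\,\eps^{\frac{1+\theta}{3+\theta}}\qquad\text{for all }\eps\in(0,1].
\]
\end{theorem}

\begin{proof}
Choose smooth functions $\beta,\psi\ge0$ with $\beta(1)=\psi(1)=1$, such that $\beta$ is supported in $(2/3,4/3)$ and $\psi=0$ on $(-\infty,0]$. Fix $\kappa>0$. For $p=(p',p'')\in\R^2$ set
\begin{equation}\label{W}
\begin{aligned}
f_\pm(p)&=\kappa\sum_{j\ge1}4^{-j(1+\theta)}\,\beta(2^jp'')\,\psi\big(\pm\cos(\pi4^jp')\big),\\
W(y,p)&=f_+(p)(1-\cos y)+f_-(p)(1+\cos y).
\end{aligned}
\end{equation}
The terms of each series have disjoint supports. The derivatives of order $l\le2$ of the $j$-th term are $O(4^{j(l-1-\theta)})$. Hence $W$ is Lipschitz, and $C^{1,\theta}$ in $p$. Since $f_+f_-=0$, for each $p$ the function $W(\cdot,p)\ge0$ vanishes at $y=0$ or at $y=\pi$.

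Take $H=\frac12(q^2-\sin^2y)-W(y,p)$. By (F2), $\ov H=0$. Condition \eqref{alternate} holds with
\[
N=4^j,\qquad p_i=(i4^{-j},2^{-j}),\qquad\delta=\tfrac\kappa2\,4^{-j(1+\theta)}.
\]
Apply Lemma \ref{lem:lower} with the smallest $j\ge1$ such that $4^{-j}\le\eps^{1/(3+\theta)}$, and truncate the datum $2|x|$.
\end{proof}

\section{Applications}\label{applications}

\subsection{Hamilton-Jacobi-Isaacs equations}

Consider first a game in which both players act on both variables:
\[
\dot x=f+A_1\alpha+D_1\beta,\qquad\eps\dot y=g+A_2\alpha+D_2\beta .
\]
The running cost is $\ell+\frac12|\alpha|^2-\frac12|\beta|^2$. All coefficients are bounded Lipschitz functions of $(x,y)$, periodic in $y$. The Isaacs Hamiltonian is
\[
H=-f\cdot p-g\cdot q-\ell+\tfrac12|A_1^Tp+A_2^Tq|^2-\tfrac12|D_1^Tp+D_2^Tq|^2 .
\]
Suppose that $A_2A_2^T-D_2D_2^T\ge\nu I$ with $\nu>0$. Then Theorem \ref{thm:smooth} gives the rate $\sqrt\eps$ whenever (H4) holds, for instance when the coefficients are independent of $x$. The balance between the players in the slow equation plays no role.

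Since (P3) is a two-sided estimate, the method also covers some Hamiltonians that are neither coercive nor quasiconvex in $q$. Split $y=(y_1,\dots,y_m)$ and $q=(q_1,\dots,q_m)$ into blocks.

\begin{theorem}\label{thm:blocks}
Let each $H_i(x,y_i,p,q_i)$ satisfy \textup{(H1)} and \textup{(H2)}, and either be convex in $(p,q_i)$ or satisfy \textup{(H5)}. Let $\phi(x,p,s)$ be bounded and Lipschitz for $(p,s)$ in bounded sets. Put
\[
H=\phi(x,p,H_1,\dots,H_m),\qquad\ov H=\phi(x,p,\ov H_1,\dots,\ov H_m).
\]
If $u_0=u_0(x)$ is bounded and Lipschitz and \textup{(H4)} holds, then $E_\eps\le C\sqrt\eps$.
\end{theorem}

\begin{proof}
For small $\eps$, each $H_i$ has penalizations $\Phi_i^\pm$ of size $C\sqrt\eps$, with the same $R$. This follows from Theorem \ref{thm:general}($i$) and the proof of Theorem \ref{thm:smooth}. Set
\[
\Phi^\pm(x,\xi,y)=\min_{\xi_1+\dots+\xi_m=\xi}\ \sum_i\Phi_i^\pm(x,\xi_i,y_i).
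\]
Properties (P1) and (P2) are immediate. If $\pm(p,\eps q)$ is a subgradient of $\Phi^\pm(x,\cdot,\cdot)$, then $\pm(p,\eps q_i)$ is a subgradient of $\Phi_i^\pm(x,\cdot,\cdot)$ at the optimal point $(\xi_i,y_i)$. Hence $(p,q)$ lies in a fixed bounded set, and $|H_i-\ov H_i|\le C\sqrt\eps$ for every $i$. This gives (P3) for $H$. We conclude by Lemma \ref{lem:pen}($i$) and (F1).
\end{proof}

\begin{corollary}
Consider the zero-sum game with compact control sets, dynamics
\[
\dot x=f_1(x,y_1,\alpha)+f_2(x,y_2,\beta),\qquad\eps\dot y_1=g_1(x,y_1,\alpha),\qquad\eps\dot y_2=g_2(x,y_2,\beta),
\]
running cost $\ell_1(x,y_1,\alpha)+\ell_2(x,y_2,\beta)$, and final cost $u_0(x)$. Assume that the data are bounded, Lipschitz and periodic in $y$. Assume also that, for $i=1,2$, the convex hull of the range of $g_i(x,y_i,\cdot)$ contains a fixed ball centered at $0$. Then the value converges uniformly, with error $O(\sqrt\eps)$.
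\end{corollary}

\begin{proof}
By \cite{ES}, the value, as a function of the remaining time, solves \eqref{Cauchy} with $H=H_1-H_2$, where
\[
H_1=\max_\alpha\{-f_1\cdot p-g_1\cdot q_1-\ell_1\},\qquad H_2=\max_\beta\{f_2\cdot p+g_2\cdot q_2+\ell_2\}.
\]
Each $H_i$ is convex, and coercive in $q_i$. Its correctors have gradient at most $C(1+|p|)$. Hence $\ov H_i$ is Lipschitz in $p$ and $|\partial_x\ov H_i|\le C(1+|p|)$. So (H4) holds and Theorem \ref{thm:blocks} applies.
\end{proof}

\subsection{Control of acceleration}

We now let the fast variable $v$ range over $\R^{d_2}$, and consider
\begin{equation}\label{acc}
\partial_tu^\eps+\frac1{2\eps^2}|\partial_vu^\eps|^2+F(x,v,\partial_xu^\eps)=0,\qquad u^\eps(0,x,v)=u_0(x).
\end{equation}
For example, an agent with dynamics $\dot x=v+\Sigma(x,v)\beta$ pays $\frac{\eps^2}2|\dot v|^2+L_0(x,v)-\frac12|\beta|^2$, where the disturbance $\beta$ is chosen by an opponent. Then $F=-v\cdot p-L_0-\frac12|\Sigma^Tp|^2$. The acceleration parameter of \cite{CM} is our $\eps^2$.

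\begin{theorem}
Let $F$ be bounded, Lipschitz, and $C^{1,\theta}$ in $p$, for $(v,p)$ in bounded sets. Assume that $\ov H(x,p):=\sup_vF(x,v,p)$ is attained in a bounded set of $v$, uniformly in $x$ and in bounded $p$. Let $u_0$ be bounded and Lipschitz, and assume \textup{(H4)}. Let $u^\eps$ be a solution of \eqref{acc} that is bounded below, and bounded for bounded $v$. Then for every $r$ there is $C_r$ such that
\[
0\le u^\eps(t,x,v)-\ov u(t,x)\le C_r\,\eps^{\frac{1+\theta}{3+\theta}}\qquad\text{on }[0,T]\times\R^{d_1}\times B_r .
\]
The exponent is optimal in this class.
\end{theorem}

\begin{proof}
The function $u^\eps$ is a supersolution of \eqref{acc} with $\ov H$ in place of $F$. So $u^\eps\ge\ov u$ by comparison.

Choose a cube $Y=[-\rho,\rho]^{d_2}\supset B_r$ in which the supremum is attained for $|p|\le R$. Let $\Pi:\R^{d_2}\to Y$ be the periodic map obtained by repeated reflection in the faces of $Y$. The periodic Hamiltonian $\widetilde H=\frac12|q|^2+F(x,\Pi(v),p)$ has effective Hamiltonian $\ov H$ for $|p|\le R$. Up to rescaling the period, Theorem \ref{thm:holder} applies to it. By Lemma \ref{lem:pen}($i$) and (F1), it suffices to show that $\widetilde u=u^\eps(t,x,\Pi(v))$ is a subsolution for $\widetilde H$.

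This is clear away from the reflecting hyperplanes. Let $\varphi$ touch $\widetilde u$ strictly from above at a point whose coordinates $v_i^0$, $i\in I$, lie on such hyperplanes. Choose signs $\sigma_i$ with $\sigma_i\partial_{v_i}\varphi\le0$ at that point. Maximize
\[
\widetilde u-\varphi-\delta\sum_{i\in I}\frac1{\sigma_i(v_i-v_i^0)}
\]
locally, in the region where all denominators are positive. As $\delta\downarrow0$, the maximizers avoid the hyperplanes and converge to the given point. The term added to $\varphi$ has a $v_i$-derivative of sign $-\sigma_i$, so in the limit it can only increase $|\partial_v\varphi|$. The subsolution inequality for $\varphi$ follows.

The example in Theorem \ref{thm:sharp2} belongs to this class, which proves optimality.
\end{proof}

\subsection{Homogenization of quasiconvex equations}

Finally, consider
\begin{equation}\label{hom}
\partial_tU^\eps+\HH\big(x,\tfrac x\eps,\partial_xU^\eps\big)=0\quad\text{in }(0,T)\times\R^n,\qquad U^\eps(0,\cdot)=u_0 .
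\end{equation}
Here $u_0$ is bounded and Lipschitz. The Hamiltonian $\HH(x,y,P)$ is periodic in $y$, bounded and Lipschitz for bounded $P$, and uniformly coercive in $P$. Let $\ov U$ be the homogenized solution. The estimate $\|U^\eps-\ov U\|_\infty\le C\eps^{1/3}$ is classical \cite{CDI,Tr}. For convex $\HH(y,P)$ the rate is $\eps$ \cite{TY}. The next theorem shows what happens when only the sublevel sets of $\HH$ are convex.

\begin{theorem}\label{thm:hom}
The following holds.
\begin{itemize}
\item[($i$)] If $\HH$ is $C^2$ and strongly quasiconvex in $P$, in the sense of \textup{(H5)}, then $\|U^\eps-\ov U\|_\infty\le C\sqrt\eps$.
\item[($ii$)] For $n\ge2$ and $T=1$, there are a $C^\infty$ Hamiltonian $\HH(y,P)$ as in $(i)$ and a datum for which $\|U^\eps-\ov U\|_\infty\ge\sqrt\eps/20$.
\item[($iii$)] For $n\ge3$ and $T=1$, there are a locally Lipschitz, coercive, quasiconvex Hamiltonian $\HH(y,P)$ and a datum for which $\|U^\eps-\ov U\|_\infty\ge c\,\eps^{1/3}$ with $c>0$.
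\end{itemize}
\end{theorem}

\begin{proof}
($i$) The Hamiltonian $H(x,y,p,q)=\HH(x,y,p+q)$ satisfies Assumption \ref{ass} and (H5), and $\ov u=\ov U$. For small $\eps$, let $V^\pm$ be given by Lemma \ref{lem:pen}($i$) with $\eta=C\sqrt\eps$. In the variables $(t,x,z)$, with $z=y-x/\eps$, equation \eqref{Cauchy} contains no derivative in $z$. Sub- and supersolutions therefore restrict to $\{z=0\}$, as one sees by penalizing $|z|^2$. So $V^+(t,x,x/\eps)$ is a supersolution of \eqref{hom} and $V^-(t,x,x/\eps)$ is a subsolution. We conclude by comparison.

For the examples, let $H(y,p,q)$ have $d_2=1$, and put $n=d_1+1$ and $\HH(y,P)=H(y_n,P)$. Then $U^\eps=u^\eps(t,x_1,\dots,x_{d_1},x_n/\eps)$ solves \eqref{hom}, and $\ov U=\ov u$. It is thus enough to bound $u^\eps-\ov u$ from below. Higher dimensions are obtained by adding the squares of the extra momenta to the term $\frac12q^2$ below.

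($ii$) Let $d_1=1$. Let $\phi$ be a smooth increasing diffeomorphism of $\R$ with $\phi(5s+2s^2)=s$ for $|s|\le1$. Set
\[
H=\phi(G),\qquad G=p^2+\tfrac12q^2+(5+\cos y)p-\sin^2y .
\]
Since $G$ is uniformly convex, $H$ is coercive and strongly quasiconvex in $(p,q)$. By (F2), $\ov H(p)=\phi(p^2+5p+|p|)$. Hence $\ov H(p)\ge p$ on $[-1,1]$, with equality at $\pm1$. For $u_0=|x|$ and $z=x-t$, it follows that $\ov u=|z|$. The functions $\pm z$ are subsolutions of \eqref{Cauchy}, so $u^\eps\ge|z|$.

As in \eqref{V}, take $\sigma=\sqrt\eps/2$ and $V=\frac\sigma{10}t-\sigma z\cos y$ for $|z|\le2\sqrt\eps$. By \eqref{Vineq} and $p^2\le\sigma/2$, at the gradient of $V$ we have $G\le5(p-\sigma/10)$. Therefore
\[
H\le p-\sigma/10=-\partial_tV ,
\]
where the time derivative is taken at fixed $x$. So $V$ is a subsolution in the strip, and it lies below $|z|$ on the parabolic boundary. Hence $u^\eps(1,1,y)-\ov u(1,1)\ge\sqrt\eps/20$. It remains to truncate the datum.

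($iii$) Let $d_1=2$, and take $W$ from \eqref{W} with $\theta=0$. Choose $\kappa$ so small that $W$ is $\frac12$-Lipschitz in $p'$ and $|p''|^2-W$ is convex in $p''$. This is possible because the second derivatives in $p''$ of the terms of the series are uniformly bounded. Put $\Gamma(p)=|p'+2|-2+|p''|^2$. Define $H(y,p,q)$ as the unique solution $s$ of
\[
s+W(y,s,p'')=\Gamma(p)+\tfrac12(q^2-\sin^2y).
\]
Then $H$ is locally Lipschitz and coercive. Its sublevel sets
\[
\{H\le s\}=\big\{\Gamma(p)-W(y,s,p'')+\tfrac12(q^2-\sin^2y)\le s\big\}
\]
are convex in $(p,q)$. Since $W\ge0$ vanishes at one of the two wells, (F2) gives $\ov H=\Gamma$.

If $|q|\le|\sin y|$, then $W(y,H,p'')\le\Gamma-H$. By the Lipschitz bound,
\[
W(y,\Gamma,p'')\le\tfrac32(\Gamma-H).
\]
At $p_i=((i-1)4^{-j},2^{-j})$ we have $\Gamma(p_i)=i4^{-j}$. So \eqref{alternate} holds with $N=4^j$ and $\delta=\frac\kappa34^{-j}$. Apply Lemma \ref{lem:lower} with $4^{-j}$ comparable to $\eps^{1/3}$, and truncate the datum.
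\end{proof}

\appendix

\section{}

We prove the estimate for convex Hamiltonians used in \eqref{convexrate}. The argument follows \cite{Bu,TY}. We include it because we need a constant that does not depend on the size of the Lagrangian in the slow velocity. To achieve this, we modify only the fast component of a path when pieces are joined.

\begin{lemma}\label{lem:convex}
Let $\Lambda\ge1$, let $L$ be Lipschitz, and let
\[
\widehat G(y,p,q)=\max_{|a|\le\Lambda',\ |b|\le\Lambda}\{a\cdot p+b\cdot q-L(y,a,b)\}
\]
have effective Hamiltonian $\ov G$. Assume that $|L(y,a,b)-L(y',a,b')|\le C_L$, and that the correctors are $Q$-Lipschitz for $|p|\le R$. Let $w^\eps$ and $\ov w$ solve \eqref{Cauchy} and \eqref{limit} for this Hamiltonian, with datum $R|\xi|$. Then
\[
-QD\,\eps\le w^\eps(t,\xi,y)-\ov w(t,\xi)\le(4d_1+6)C_LD\,\eps\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Write $w=w^1$. We have $w^\eps(t,\xi,y)=\eps w(t/\eps,\xi/\eps,y)$, and $\ov w$ is positively homogeneous. So we may assume that $\eps=1$.

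Let $|p|\le R$, and let $\chi$ be a corrector for $p$. The function $p\cdot\xi-t\ov G(p)+\chi(y)-\max\chi$ is a solution lying below $R|\xi|$ at $t=0$. Comparison and \eqref{hopf} give the lower bound.

For the upper bound we use the control formula
\[
w(t,\xi,y)=\inf\Big\{\int_0^tL(Y,a,\dot Y)\,ds+R\Big|\xi-\int_0^ta\,ds\Big|\Big\}.
\]
The infimum is over measurable $a$ with $|a|\le\Lambda'$ and $\Lambda$-Lipschitz paths $Y$ in $\T^{d_2}$ with $Y(t)=y$. We claim that
\begin{equation}\label{halve}
w(t,\xi,y)\le\tfrac12w(2t,2\xi,y)+(2d_1+3)C_LD .
\end{equation}

Let $(a,Y)$ be admissible on $[0,2t]$. The Hobby-Rice theorem \cite{HR} states that, given $n$ integrable functions on an interval, some $\pm1$-valued function with at most $n$ sign changes is orthogonal to all of them. Apply it to the constant $1$ and the components of $a$. We obtain at most $d_1+1$ cuts of $[0,2t]$ and a division of the resulting intervals into two families. Each family has total length $t$ and carries half of $\int_0^{2t}a\,ds$.

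Concatenate the intervals of each family. This gives pairs $(a_i,Y_i)$ on $[0,t]$, for $i=1,2$, each with at most $d_1+1$ junctions at which $Y_i$ may jump. Their costs for the endpoint $\xi$ add up to the cost of $(a,Y)$ for the endpoint $2\xi$.

Let $J_i\subset[0,t]$ be the set of times within distance $D$ of a junction or of $t$. Its measure is at most $(2d_1+3)D$. On each component $[s_1,s_2]$ of $J_i$, replace $Y_i$ by a $1$-Lipschitz path ending at $Y_i(s_2)$, or at $y$ if $s_2=t$. If $s_1>0$, we also require that it start at $Y_i(s_1)$. This is possible because then $s_2-s_1\ge D$. We keep $a_i$ unchanged. The new pair is admissible, and its cost has increased by at most $C_L|J_i|$. This proves \eqref{halve}.

Iterating \eqref{halve}, we get
\[
w(t,\xi,y)\le2^{-j}w(2^jt,2^j\xi,y)+(4d_1+6)C_LD .
\]
The first term on the right is $w^{2^{-j}}(t,\xi,y)$. By (F3), it tends to $\ov w(t,\xi)$ as $j\to\infty$.
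\end{proof}

\end{document}
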